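# A SHORT PROOF OF THE GENERALIZED MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of Brock and Dechert's Generalized Maximum Principle. The problem is time stationary and discounted, with one state variable and an integrand that is continuously differentiable and strictly concave in the velocity. The principle states that the initial costate of an interior optimal path is the largest or the smallest of those compatible with the Euler equation and the transversality condition.

The original proof depends on Michel's transversality theorem and on strict convexity of the maximized Hamiltonian. We replace the first by differentiating a function of one real variable, and the second by a tangent line inequality. The argument also identifies which extreme is optimal, and it applies unchanged to interior paths with several state variables.

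## I. Introduction

In this paper we prove the main theorem of Brock and Dechert [2] using only calculus. The theorem concerns models, such as growth with increasing returns, in which the payoff is concave in investment but need not be concave in capital. Many paths from one initial stock may then satisfy the Euler equation and the transversality condition. According to the theorem, an interior optimum must start at the highest or the lowest of their costates, so only the outermost branches of the phase diagram need be compared.

The proof in [2] has three parts. Michel's theorem [7], together with a normality assumption, places the optimal path among the candidates. A formula of Skiba [10] expresses the value of a candidate through its initial Hamiltonian. Strict convexity of the maximized Hamiltonian then excludes intermediate costates.

Most of the difficulty lies in the first part, which [2] quotes. Michel applies Pontryagin's principle to a family of auxiliary finite horizon problems and passes to a limit in the multipliers. Later treatments use approximating problems (Aseev and Kryazhimskii [1]), nonsmooth analysis of the value function (Sagara [9]), or Ekeland's principle (Khlopin [6]). Reading the condition off the Hamilton–Jacobi equation requires regularity of the value function, which in these models can have kinks. Kamihigashi [5] has an elementary perturbation argument, but for a different condition, on the value of the capital stock.

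The problem in [2] does not require these general theories. We slow the optimal path by a constant factor on a bounded interval, postpone the remainder, and differentiate with respect to the factor. This gives the transversality condition for finite and infinite terminal times at once, without Pontryagin's principle, limits of multipliers, or a normality assumption. Skiba's formula is retained, and is proved without the second derivative of the path that appears in the calculation in [2]. The theorem is then the single line (A.3), which uses no convexity property of the Hamiltonian.

The ingredients have antecedents. Varying the clock is the classical route to the du Bois-Reymond condition (see Dal Maso and Frankowska [3]). Combining it with a postponed tail is Michel's device, and the resulting identity is a known form of his condition (see [6]). Our observation is that a constant change of speed suffices, so that no auxiliary control problem arises. The envelope argument in Lemma 1 is standard (see Milgrom and Segal [8]). Inequality (7) appears in [2, section III] for a pair of optimal costates, where it is deduced from convexity of the Hamiltonian.

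Section II states the theorem and relates it to the formulation in [2], which takes as given an additional sign condition at finite terminal times. Section III treats several state variables. The appendix contains all the proofs, which rely on none of the works cited.

## II. The Generalized Maximum Principle

Fix $r>0$ and $x_0>0$. The problem is

$$V(x_0)=\sup J(x),\qquad J(x)=\int_0^\infty e^{-rt}f(x,\dot x)\,dt,\qquad x(0)=x_0,\quad x(t)\ge 0. \tag{1}$$

A *path* is a continuous, piecewise $C^1$ function that obeys the constraints and for which the integral converges to a finite number. We assume that $f(x,v)$ is $C^1$ on an open set $\Delta\subseteq(0,\infty)\times\mathbb R$, that each section $\{v:(x,v)\in\Delta\}$ is convex, and that $f$ is strictly concave in $v$ on each section. Outside $\Delta$ it may take the value $-\infty$.

Concavity is used only through the tangent line inequality. If $(x,u),(x,w)\in\Delta$ and $p=-f_v(x,w)$, then

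$$f(x,u)+pu<f(x,w)+pw\qquad\text{for }u\ne w. \tag{2}$$

Thus $x$ and $p$ determine $w$, and the right side of (2) is the Hamiltonian

$$H(x,p)=\sup\{f(x,u)+pu:(x,u)\in\Delta\}.$$

The *terminal time* $T_x$ of a path is the first time from which it stays at zero, with $T_x=\infty$ if there is none. As in [2], we normalize $f(0,0)=0$ if finite terminal times occur. A path is *interior* if $(x(t),\dot x(t))\in\Delta$ for $0\le t<T_x$, with both one-sided derivatives included at corners. Along an interior path put

$$p(t)=-f_v(x,\dot x),\qquad h(t)=e^{-rt}[f(x,\dot x)+p\dot x],\qquad R(t)=\int_t^\infty e^{-rs}f(x,\dot x)\,ds. \tag{3}$$

These are the costate, the discounted Hamiltonian, and the remaining payoff. Whether $T_x$ is finite or infinite, $R(t)\to0$ as $t\uparrow T_x$.

An *extremal* is an interior path for which $x$ and $p$ are $C^1$ on $[0,T_x)$ and satisfy the Euler equation

$$\dot p=rp-f_x(x,\dot x). \tag{4}$$

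Let $\Omega(x_0)$ be the set of extremals that satisfy the transversality condition¹

$$\lim_{t\uparrow T_x}h(t)=0, \tag{5}$$

and let $P(x_0)$ be the set of their initial costates. Both lemmas concern the identity

$$h(t)=rR(t),\qquad 0\le t<T_x. \tag{6}$$

**Lemma 1** (Skiba's formula): Every path in $\Omega(x_0)$ satisfies (6).

**Lemma 2:** Every interior optimal path is an extremal and satisfies (6). It therefore belongs to $\Omega(x_0)$.

**Theorem 1** (Generalized Maximum Principle): Under the assumptions above, let $x^*$ be an interior optimal path, with initial velocity $v$ and initial costate $p^*$. Then $p^*\in P(x_0)$, and

$$(p^*-q)\,v>0\qquad\text{for every }q\in P(x_0)\text{ other than }p^*. \tag{7}$$

Hence $p^*=\max P(x_0)$ if $v>0$, $p^*=\min P(x_0)$ if $v<0$, and $P(x_0)=\{p^*\}$ if $v=0$. Moreover, if $K$ is the closed convex hull of $P(x_0)$, then

$$rV(x_0)=H(x_0,p^*)=\max_{q\in K}H(x_0,q). \tag{8}$$

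In particular, $p^*$ maximizes the Hamiltonian over $P(x_0)$. Also, $rV(x_0)$ is the larger of the values of $H(x_0,\cdot)$ at $\inf P(x_0)$ and $\sup P(x_0)$, an infinite endpoint being omitted. These are formulas (11) and (12) of [2].

The conclusions persist if $\Omega(x_0)$ is replaced by any subset containing $x^*$. This covers the formulation in [2], where a candidate with finite terminal time must also satisfy the sign condition $\lim_{t\uparrow T_x}f_v\le0$, and the optimum is taken to satisfy it. That premise is vacuous when $T_{x^*}=\infty$. It can fail when $T_{x^*}<\infty$,² which is why we leave it out of the definition of $\Omega(x_0)$.

**Application: Ramsey Growth**

Let $f(x,v)=U(F(x)-v)$, where $U$ and $F$ are $C^1$ on $(0,\infty)$ and $U$ is strictly concave. The costate is $U'(c)$, where $c=F(x)-\dot x$ is consumption. By Theorem 1, an interior optimum that begins by accumulating capital has the lowest initial consumption of any candidate. One that begins by running capital down has the highest. If two interior optima have different initial consumption, as at a Skiba point, they leave $x_0$ in opposite directions.

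## III. The Multidimensional Case

Now let paths take values in $[0,\infty)^n$, and let $\Delta\subseteq(0,\infty)^n\times\mathbb R^n$. Keep the other assumptions and definitions of section II, reading products of vectors as inner products.

**Theorem 2:** For every interior optimal path, $p^*\in P(x_0)$, and (7) and (8) hold. Consequently $p^*$ is the only maximizer of the linear function $q\mapsto q\cdot\dot x^*(0)$ on the convex hull of $P(x_0)$.

Thus $p^*$ is an exposed point of that hull, and in particular an extreme point. Brock and Dechert state their extreme point results [2, Lemma 3 and Theorem 4] under domination or compactness hypotheses. Neither is needed here, and we make no claim that $P(x_0)$ is compact.

## IV. Appendix

The proofs hold in any dimension. Omitted arguments of $f$ and its derivatives are $(x,\dot x)$.

**LEMMA 1:** Put $g(s,u)=e^{-rs}[f(x(s),u)+p(s)u]$. By (2), $g(s,u)\le h(s)$, with equality at $u=\dot x(s)$. Fix $t<T_x$. The function $g$ is $C^1$ near $(t,\dot x(t))$, and for $s$ near $t$,

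$$g(s,\dot x(t))-g(t,\dot x(t))\ \le\ h(s)-h(t)\ \le\ g(s,\dot x(s))-g(t,\dot x(s)).$$

By the mean value theorem and the continuity of $\dot x$, both outer terms equal $(s-t)[g_s(t,\dot x(t))+o(1)]$. Hence, by (4),

$$\dot h=e^{-rt}[-rf+(f_x+\dot p-rp)\dot x]=-re^{-rt}f=r\dot R.$$

Both $h$ and $R$ tend to zero at $T_x$, so $h=rR$. ///

**LEMMA 2:** Let $x$ be interior and optimal. It is an extremal by the classical first variation argument.³ Fix $0<T<T_x$, and for $\lambda$ near 1 define

$$x_\lambda(t)=\begin{cases}x(t/\lambda),&0\le t\le\lambda T,\\ x(t-(\lambda-1)T),&t\ge\lambda T.\end{cases}$$

This function starts at $x_0$ and visits the same states as $x$. For $0\le s\le T$ and $\lambda$ near 1, the points $(x(s),\dot x(s)/\lambda)$ stay in a compact subset of $\Delta$. So $x_\lambda$ is a path, with value

$$J(x_\lambda)=\int_0^T\lambda e^{-r\lambda s}f(x(s),\dot x(s)/\lambda)\,ds+e^{-r(\lambda-1)T}R(T), \tag{A.1}$$

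and we may differentiate under the integral sign. The value is greatest at $\lambda=1$. Differentiating there, using $\dot R=-e^{-rs}f$, and integrating by parts, we obtain

$$0=\int_0^T(h+rs\dot R)\,ds-rTR(T)=\int_0^T(h-rR)\,ds. \tag{A.2}$$

Since $T$ is arbitrary and $h-rR$ is continuous, (6) holds. Condition (5) follows because $R(t)\to0$ as $t\uparrow T_x$. ///

**THEOREMS 1 AND 2:** Lemma 2 gives $p^*\in P(x_0)$. Let $y\in\Omega(x_0)$ have initial velocity $w$ and initial costate $q\ne p^*$, so that $w\ne v$. By (2), and by (6) at $t=0$ for $y$ and for $x^*$,

$$f(x_0,v)+qv\ <\ f(x_0,w)+qw\ =\ rJ(y)\ \le\ rJ(x^*)\ =\ f(x_0,v)+p^*v. \tag{A.3}$$

Cancelling $f(x_0,v)$ gives (7). The assertions about the position of $p^*$ in $P(x_0)$ and in its convex hull follow directly.

The last four terms of (A.3) say that $H(x_0,q)\le rV(x_0)=H(x_0,p^*)$. So for each $u$ with $(x_0,u)\in\Delta$, the inequality $f(x_0,u)+qu\le rV(x_0)$ holds for all $q\in P(x_0)$. Being affine in $q$, it holds on $K$. Taking the supremum over $u$ gives (8). ///

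## Footnotes

¹ This combines conditions (5) and (6) of [2]. For a finite terminal time, [2] writes the limit with the state already set to zero, but uses it in the proof of its Lemma 1 in the form given here. The two forms agree when $f$ is $C^1$ up to $x=0$.

² Take $r=1$, $x_0=1/e$, $\Delta=(0,\infty)\times\mathbb R$, and $f=v-v^2/2-2x$ for $x\ge0$. Let $x^*(t)=e^{t-1}-t$ for $t\le1$, and $x^*(t)=0$ afterwards. Since $f\le\frac12-2x$, every path has $\int_0^\infty e^{-t}x\,dt<\infty$. Integrating by parts along horizons at which $e^{-t}x(t)\to0$ gives

$$J(x)=-x_0-\int_0^\infty e^{-t}(\dot x^2/2+x)\,dt.$$

A second integration by parts, on $[0,1]$, gives

$$J(x^*)-J(x)=\tfrac12\int_0^\infty e^{-t}(\dot x-\dot x^*)^2\,dt+\int_1^\infty e^{-t}x\,dt\ \ge\ 0.$$

So $x^*$ is the unique optimum. It is interior, and Theorem 1 applies to it, but $f_v\to1$ as $t\uparrow1$.

³ Brock and Dechert quote this from Hestenes [4, Chapter II]. For completeness, here is du Bois-Reymond's argument. Fix $0<T<T_x$, put $\varphi(t)=e^{-rt}p(t)+\int_0^te^{-rs}f_x\,ds$, and let $c$ be the mean of $\varphi$ on $[0,T]$. Set $\eta(t)=\int_0^t(\varphi-c)\,ds$ on $[0,T]$, and $\eta=0$ afterwards. For small $|\varepsilon|$, $x+\varepsilon\eta$ is a path, so

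$$0=\int_0^Te^{-rt}(f_x\eta-p\dot\eta)\,dt=-\int_0^T\varphi\dot\eta\,dt=-\int_0^T|\varphi-c|^2\,dt.$$

Thus $\varphi=c$, and $p$ has no jumps. By (2), $\dot x$ has none either. Then $f_x$ is continuous along the path, so $\varphi=c$ shows that $p$ is $C^1$ and satisfies (4).
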